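# The Price of Ergodicity for Stochastic Gradient Langevin Dynamics with and without Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics (SGLD) with diminishing stepsize and noise is expected both to concentrate near minimizers and to keep visiting the whole space. We determine how far these demands are compatible. Over all nonincreasing schedules that keep the scheme ergodic, the best worst-case decay exponent of the average squared gradient norm is $1/2$ with variance reduction and $1/3$ without. For the average excess over the global minimum, on objectives of difficulty at most $D$, the best exponent with variance reduction is $1/(1+(1+\sqrt D)^2)$. Plain SGLD matches this when $D\ge1$, and has exponent $1/(3+2D)$ when $D<1$.

## I. Introduction

We study the finite-sum problem

$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

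and the iteration

$$x_{t+1}=x_t-\eta_t\widetilde\nabla_t+\rho_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).\tag{1}$$

Here $\widetilde\nabla_t$ is a minibatch gradient (SGLD) or its variance-reduced version (SGLD-VR).

Huang and Becker [1] let $\eta_t$ and $\rho_t$ diminish and put forward two properties of SGLD-VR. A randomly chosen iterate should have a small gradient. The scheme should also be *ergodic*, meaning that it keeps exploring and so cannot miss a global minimizer. The first property calls for little noise, and the second for a lot. We ask:

*If neither the stepsize nor the noise may increase, how fast can a single ergodic run converge, and what does variance reduction contribute?*

The optimal schedules are far from power laws. They exploit the fact that the temperature $\tau_t=\rho_t^2/(2\eta_t)$ rises when the stepsize is cut. The scheme can therefore be reheated, but each reheating slows it down permanently. Our exponents come from balancing these two effects.

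### A. Prior art

*a) Langevin dynamics and ergodicity.* Chen, Du and Tong [2] prove that SGLD with power-law stepsizes and constant temperature visits every ball. We adopt their notion of ergodicity. The schedule of [1] also has constant temperature. Lemma 6 of [1] bounds the average squared gradient norm with leading term $(f(x_0)-\min f)/(T\bar\gamma)$. There $\bar\gamma$ is at most the last stepsize, so this is not a $1/T$ rate. Theorem 1 below shows that no monotone schedule can combine that rate with ergodicity in general.

*b) Langevin dynamics and optimization.* Gelfand and Mitter [3] obtain global convergence by slow cooling. Tang and Zhou [4] bound $\Pr(f(x_t)>\min f+\delta)$ by a power of the cumulative stepsize. Their exponent vanishes with $\delta$, so the expected excess does not decay polynomially.

The closest work is Catoni's [5], continued in [6]. On a finite state space, with a schedule tuned to a known horizon $S$, the optimal failure probability is $S^{-1/D+o(1)}$, where $D$ is the *difficulty* of the landscape. Our Lemma 8 adapts this phenomenon to (1). Our problem has no horizon, counts every iterate, and restricts reheating.

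Intermittent diffusion [7] and cyclical schedules [8] reheat by increasing the noise. Methods that compare function values [9], [10] can be much faster, but are not of the form (1).

*c) Variance reduction.* SVRG [11] has rate $1/T$ for nonconvex stationarity [12]. The global guarantees for SGLD-VR in [13], [14] tune the parameters to a target accuracy. They are exponential in its inverse when spurious local minimizers exist.

*d) Contributions.*

- We give explicit, horizon-free, nonincreasing schedules that are ergodic and converge to the global minimum at a polynomial rate.
- We prove matching lower bounds over all nonincreasing schedules.
- We show that variance reduction improves the global exponent exactly when $D<1$.

| Method | Stationarity exponent, subject to ergodicity | Global exponent |
|---|---|---|
| Constant temperature [1], [2] | no polynomial rate | no polynomial rate |
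| Logarithmic cooling [3], [4] | no polynomial rate | no polynomial rate |
| This work, SGLD | $1/3$ | $1/(3+2D)$ if $D\le1$; as below otherwise |
| This work, SGLD-VR | $1/2$ | $1/(1+(1+\sqrt D)^2)$ |

*Table I. Worst-case exponents for a uniformly chosen iterate of a single run.*

*e) Notation.* We set $\chi=1$ for SGLD and $\chi=0$ for SGLD-VR. The *clock time* of a set of iterations is the sum of their stepsizes. Positive constants $c,C$ may depend on the objective, including its dimension, and on fixed parameters. They never depend on time.

## II. Algorithm and main results

**Algorithm 1.** Fix $x_0$, a batch size $b$ and an epoch length $m$. Epoch $s$ consists of the iterations $sm\le t<(s+1)m$ and has anchor $X_s=x_{sm}$. At iteration $t$, draw $b$ indices $I_t$ uniformly with replacement and apply (1) with

$$\widetilde\nabla_t=\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(X_s)\big)+\nabla f(X_s).$$

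For SGLD, use $\widetilde\nabla_t=\frac1b\sum_{i\in I_t}\nabla f_i(x_t)$ and set $m=1$.

**Assumption 1 (Lipschitz gradients).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Regularization, as in [1]).** We have $\min f=0$, and there are positive constants with
$$\|\nabla f(x)\|^2\ge\mu_1f(x)-\psi_1,\qquad \|x\|^2\le\mu_2f(x)+\psi_2 .$$

A schedule is *monotone* if $(\eta_t)$ and $(\rho_t)$ are deterministic, positive and nonincreasing, and $\lim\eta_t<1/(2L)$. The scheme is *ergodic* if it almost surely visits every open ball. We measure performance by

$$G(T)=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad R(T)=\frac1T\sum_{t<T}\mathbb E f(x_t).$$

Our schedule has parameters $r\in(0,1)$ and $\gamma>1$. Put $\kappa=r\gamma/(\gamma-1)$ and $T_k=2^{\gamma^k}$. *Round* $k$ consists of the epochs $s\in[T_k,T_{k+1})$. In such an epoch we use

$$\eta=T_k^{-\kappa},\qquad \rho^2=\frac{2\eta}{\beta_s},\qquad \beta_s=\min\Big\{1+\frac{s-T_k}{T_k^{1-r}},\ T_{k+1}^{\,r}\Big\}.\tag{2}$$

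Epochs $0$ and $1$ use the values of epoch $2$. The schedule is monotone because $T_k^{-\kappa}T_{k+1}^{-r}=T_{k+1}^{-\kappa}$.

The lower bounds use *test problems*. These have $d=1$, $n=2$ and $f_{1,2}(x)=f(x)\pm x$, where $f\in C^2$, $|f''|\le L$, $f'(x)-x$ is bounded, and $f(0)=\min f=0$. Adding a quadratic in further coordinates extends the lower bounds to every dimension.

### A. Ergodicity and first-order stationarity

**Theorem 1.**

(a) *Under Assumptions 1 and 2, let $1/r>1+\gamma/(\gamma-1)$, with $\gamma\le2$ for SGLD. Then schedule (2) is ergodic and $G(T)=O(T^{-r}\log T)$. Hence every exponent below $1/(2+\chi)$ is attained.*

(b) *For the test problem $f(x)=x^2/2$, suppose a monotone schedule gives $G(T)=O(T^{-r})$ with $r>1/(2+\chi)$. Then the iterates are almost surely bounded, so the scheme is not ergodic.*

(c) *If also $\inf_t\eta_{2t}/\eta_t>0$, as for power laws, then (b) holds for every $r>0$.*

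**Remark 1.** Averaging is necessary. In (b), a last-iterate bound $\mathbb Ex_t^2=O(t^{-r})$ with any $r>0$ already forces bounded iterates.

### B. Convergence to the global minimum

**Assumption 3 (Strict saddle, as in [1]).** The function $f$ is $C^2$, with nonsingular Hessian at each stationary point.

The set $Z$ of stationary points is then finite. Let $Z^\star\subset Z$ be the global minimizers. Let $H(p,q)$ be the infimum, over continuous paths from $p$ to $q$, of the maximum of $f$ along the path. Put $H(z)=\min_{q\in Z^\star}H(z,q)$. The difficulty [5] is

$$D(f)=\max_{z\in Z\setminus Z^\star}\frac{H(z)-f(z)}{f(z)},$$

with $D(f)=0$ if $Z=Z^\star$.

A *double well* is a test problem with exactly three stationary points $0<y<z$, all nondegenerate, and $f(z)>0$. Its difficulty is $(f(y)-f(z))/f(z)$, which can take any positive value.

For $D>0$ define

$$r^\star=\begin{cases}\dfrac1{3+2D}&\text{for SGLD with }D<1,\\[2mm]\dfrac1{1+(1+\sqrt D)^2}&\text{otherwise.}\end{cases}$$

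**Theorem 2.**

(a) *Under Assumptions 1–3, suppose $D(f)\le D$ and $0<r<r^\star$. Take $\gamma=1+D^{-1/2}$ for SGLD-VR and $\gamma=\min\{2,1+D^{-1/2}\}$ for SGLD. Then schedule (2) is ergodic and $R(T)=O(T^{-r}\log T)$.*

(b) *On any double well of difficulty $D$, no monotone schedule gives $R(T)=O(T^{-r})$ with $r>r^\star$.*

Part (b) does not assume ergodicity, and it allows the schedule to be tailored to the objective. Both parts use the elementary identity

$$\frac1{r^\star}=1+\min_\gamma\Big(\frac{\gamma}{\gamma-1}+\gamma D\Big),\tag{3}$$

where $\gamma>1$, and also $\gamma\le2$ for SGLD. The minimizer is the $\gamma$ of part (a).

## III. Proof sketch

This section states the lemmas. Complete proofs are in the supplementary material.

### A. Ergodicity and first-order stationarity

Fix $M\ge1$ and put $F=\Phi\circ f$, where $\Phi(0)=0$ and $\Phi'(u)=\min\{1,M/u\}$. Thus $F=f$ below level $M$, and $F$ grows like $\log f$ above it.

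**Lemma 3 (One epoch).** *Consider an epoch from $X$ to $X'$ with constant stepsize, clock time $h$, and constant temperature $\tau\le1$. Put $g=\nabla f(X)$ and $\omega=\Phi'(f(X))$. For small $h$ and $0<\lambda\le\min\{1/\tau,h^{-1/6}\}$,*

$$\mathbb Ef(X')\le f(X)-\tfrac h2\|g\|^2+Ch(\tau+\chi h),\tag{4}$$

$$\mathbb Ee^{\lambda F(X')}\le\exp\big(\lambda F(X)-\lambda(1-\lambda\tau)h\,\omega\|g\|^2+Ch\big).\tag{5}$$

The *action* of a Lipschitz path $\phi:[0,\ell]\to\mathbb R^d$ is $I(\phi)=\frac14\int_0^\ell\|\dot\phi+\nabla f(\phi)\|^2$.

**Lemma 4 (Reachability).** *Fix $A,\varrho>0$, and suppose $\ell,\|\phi(0)\|,\|\dot\phi\|_\infty\le A$. Start at $\phi(0)$. Run epochs of clock time at most $h$, with temperatures in $[\tau_-,\tau_+]\subset(0,1]$, until the clock first reaches $\ell$. The final anchor lies within $\varrho$ of $\phi(\ell)$ with probability at least*

$$\exp\Big(-\frac{I(\phi)/\tau_-+\log2}{q}\Big).$$

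*Uniformly over such paths and schedules, $q$ is bounded away from zero for small $h$, and $q\to1$ as $h,\tau_+\to0$.*

Each round of (2) starts at temperature about one, so Lemma 4 gives ergodicity. Inequality (4) bounds the cost.

For the converse, put $\bar\eta_t=\max\{\eta_t,1/t\}$. On a test problem, the noise in step $t$ has variance $w_t=\rho_t^2+\chi\eta_t^2/b$.

**Lemma 5 (Noise budget).** *Suppose a monotone schedule on a test problem gives $\sum_{t<T}\mathbb Ex_t^2=O(T^{1-r})$, with $0<r<1$. Then*

$$\sum_{t\le i<4t}w_i\le C\bar\eta_t\,t^{1-r}.\tag{6}$$

*Fix $\varepsilon\in(0,r/8)$, put $r'=r-2\varepsilon$, and call $t$ **hot** if $\rho_t^2\ge t^{-\varepsilon}\bar\eta_t$. Every sufficiently large hot $t$ satisfies*

$$\bar\eta_t\le t^{-r'}\bar\eta_{\lfloor t/4\rfloor},\qquad \bar\eta_t\le t^{-(1+\chi)r'}.\tag{7}$$

*The residual variance $w_t-\rho_t^2\mathbf 1\{t\text{ hot}\}$ is at most $Ct^{-\varepsilon}\bar\eta_t$.*

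Thus each reheating costs a polynomial factor in the stepsize. Given a large $t_0$, let $t_1$ be the first hot index at or after $t_0$, and let $t_{k+1}$ be the first at or after $4t_k$. Set

$$W_k=\bar\eta_{t_k}t_k^{1-r},\qquad W^*(T)=\max\big(\{1\}\cup\{W_k:k\ge1,\ t_k<T\}\big).$$

By (6), the variance injected during $[t_k,4t_k)$ is at most $CW_k$.

### B. Convergence to the global minimum

*a) Recurrence.* Following Freidlin and Wentzell [15], we observe the anchors near stationary points. Take $M=1+\max_{p,q}H(p,q)$. For a nonempty proper subset $U\subset Z$, let $v(U)=\min_{p\in U,\,q\notin U}H(p,q)$.

Given disjoint balls $B_z$ centered at the points of $Z$ and a number $\ell\ge1$, define *visits* as follows. Visit $0$ is the first anchor in a ball. Visit $i+1$ is the first anchor in a ball at least clock time $\ell$ after visit $i$. The *label* $Y_i$ is the center of that ball.

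**Lemma 6 (Transitions).** *For each $\delta\in(0,1)$, there are $\ell$ and balls, with $|f-f(z)|\le\delta/8$ on $B_z$, such that the following holds for large $\beta$. Let all epochs have the same clock time $h\le\beta^{-6}$ and inverse temperatures $\beta_s\ge\beta$. Condition on the past up to a visit with $Y_i=p$.*

1. *The clock time to the next visit exceeds $\beta^2$ with probability at most $e^{-\beta^2}$. The same holds for the time to visit $0$, from any start with $F\le\beta^{3/2}$.*
2. *For $v\le M$, the probability that some anchor up to the next visit has $f\ge v$ is at most $e^{-\beta(v-f(p)-\delta/2)}$.*
3. *$\Pr(Y_{i+1}=q)\le e^{-\beta(H(p,q)-f(p)-\delta)}$.*
4. *If also $\beta_s\le\beta+2$, each $U$ contains a point $p$ from which $\Pr(Y_{i+1}\notin U)\ge e^{-\beta(v(U)-f(p)+\delta)}$.*

The next lemma balances flows across cuts, an idea used for annealing by Connors and Kumar [16].

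**Lemma 7 (Recurrence).** *In Lemma 6, let $\beta_s\in[\beta,\beta+2]$ and start at a visit. Put $\iota=\min\{i\ge1:Y_i\in Z^\star\}$, $N_z=\mathbb E\#\{i<\iota:Y_i=z\}$ and $K=3|Z|$. Then*

$$N_z\le e^{\beta(H(z)-f(z)+K\delta)}.$$

*If $Y_0\in Z^\star$, then $N_z\le e^{\beta(-f(z)+K\delta)}$.*

Let $\Delta$ be the smallest positive stationary value, or $1$ if there is none. In round $k$, the inverse temperature initially rises by one in each clock time $S_k=mT_k^{1-r-\kappa}$.

**Lemma 8 (One round).** *In the setting of Theorem 2(a), with probability at least $1-S_k^{-1/D+o(1)}-T_{k+1}^{-1}$, all anchors of round $k$ after the first $CT_k^{1-r}\log T_k$ satisfy $f<\Delta/2$.*

*b) Trapping.* A monotone schedule can change its temperature appreciably only $O(\log T)$ times while it is hot. This lets us prove a converse without assuming that the temperature decreases.

**Lemma 9 (Trapping).** *In the setting of Lemma 5, let $f$ be a double well of difficulty $D$. If $t_0$ is large, then for all large $T$,*

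$$\Pr(x_T>y)\ge T^{-C_D\varepsilon}\,W^*(T)^{-1/D},$$

*where $C_D$ depends only on $D$.*

Each reheating must therefore be long enough to protect the run until the next one, and (7) says what it costs. Together these give a recurrence of the kind found in linear search [17]. Its feasibility condition is (3).

## IV. Conclusion

Diminishing stepsizes and noise are compatible with both ergodicity and polynomial global convergence, and Theorems 1 and 2 give the exact worst-case exponents. The results are asymptotic, and their constants can be very large in high dimension. We have not determined what happens at the critical exponents, or whether Theorem 2(b) holds for every individual landscape with more than two wells.

## Supplementary material

We use the entropy inequality, which follows by applying data processing to the indicator of an event $\mathcal A$:

$$P(\mathcal A)\ge\exp\Big(-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(\mathcal A)}\Big).\tag{8}$$

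### A. Proofs for ergodicity and first-order stationarity

**Proof of Lemma 3.** Let $\bar\xi=m^{-1/2}\sum\xi_t$ and $\Gamma=\sum\|\xi_t\|$, with sums over the epoch. Write

$$X'=X-hg+\sqrt{2h\tau}\,\bar\xi+\zeta .$$

For SGLD-VR we have $\|\widetilde\nabla_t-g\|\le L\|x_t-X\|$. Discrete Gronwall gives

$$\max_t\|x_t-X\|\le C\big(h\|g\|+\sqrt{h\tau}\,\Gamma\big),\qquad \|\zeta\|\le Ch\big(h\|g\|+\sqrt{h\tau}\,\Gamma\big).\tag{9}$$

For SGLD, $\zeta$ is centered, and Assumption 2 gives $\|\zeta\|\le Ch(1+\|X\|)\le Ch(1+\|g\|)$.

Put $\Theta=\langle g,X'-X\rangle+\frac L2\|X'-X\|^2$, so that $f(X')\le f(X)+\Theta$. In both cases,

$$\mathbb E\Theta\le-h(1-Ch)\|g\|^2+Ch(\tau+\chi h),$$

which proves (4).

By concavity, $\lambda F(X')\le\lambda F(X)+Y$, where $Y=\lambda\omega\Theta$. Since $\|g\|^2\le2Lf(X)$, we have $\omega(1+\|g\|^2)\le C$. Therefore

$$Y=\lambda\omega\sqrt{2h\tau}\,\langle g,\bar\xi\rangle+O\big(\lambda h(1+\Gamma^2)\big),\qquad |Y|\le C\lambda\sqrt h\,(1+\Gamma^2).$$

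Using $\omega\le1$, $\lambda\tau\le1$ and $\lambda^3\sqrt h\le1$, we obtain for small $h$

$$\mathbb EY\le-\lambda h\omega\|g\|^2+Ch,\qquad \tfrac12\mathbb EY^2\le\lambda^2\tau h\omega\|g\|^2+Ch,\qquad \mathbb E|Y|^3e^{|Y|}\le Ch.$$

Taylor's formula for $e^Y$ gives (5). ∎

**Proof of Lemma 4.** Let $u=\dot\phi+\nabla f(\phi)$, extended by zero after $\ell$. Let $u_s$ be its integral over the clock interval of epoch $s$. Define $Q$ by giving each Gaussian vector of that epoch mean $u_s/(m\rho)$. By Cauchy–Schwarz,

$$\mathrm{KL}(Q\|P)=\sum_s\frac{\|u_s\|^2}{4h_s\tau_s}\le\frac{I(\phi)}{\tau_-}.$$

Under $Q$,

$$X_{s+1}=X_s-h_s\nabla f(X_s)+u_s+\sqrt{2h_s\tau_s}\,\bar\xi'_s+\zeta_s,$$

with independent standard Gaussians $\bar\xi'_s$. The path satisfies the same recursion without the last two terms, up to errors $O(h_s^2)$. In the last epoch the error is $O(h)$.

Stop when an anchor is at distance more than $1$ from the path. Until then, the largest partial sum of the $\zeta_s$ has expected norm $O(\sqrt h)$. For SGLD-VR this follows from (9), and for SGLD from Doob's inequality.

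The Gaussian partial sums are values of a Brownian motion on $[0,2\tau_+(A+1)]$. For any fixed $\varrho'>0$, they stay below $\varrho'$ in norm with probability bounded away from zero. This probability tends to one as $\tau_+\to0$.

If both families of partial sums stay below a small enough $\varrho'$, and $h$ is small, Gronwall keeps the anchors within $\min\{1,\varrho\}$ of the path. Now apply (8). ∎

**Proof of Theorem 1(a).** Finitely many initial epochs affect only constants. Inequality (4) and Assumption 2 give $\mathbb Ef(X_{s+1})\le(1-\mu_1h/2)\mathbb Ef(X_s)+Ch$, so

$$\sup_s\mathbb Ef(X_s)<\infty.\tag{10}$$

The hypothesis says that $\kappa<1-r$. If $\gamma\le2$, then also $T_k^{-\kappa}\le T_{k+1}^{-r}$. For $T\in[T_k,T_{k+1}]$, summing (4) gives

$$\sum_{T_k\le s<T}\mathbb E\|\nabla f(X_s)\|^2\le C\big(T_k^\kappa+T_k^{1-r}\log T+T\,T_{k+1}^{-r}\big)\le CT^{1-r}\log T.$$

The same bound holds for $\sum\tau_s$. Summing over rounds, and using (9) for the inner iterates, bounds $G(T)$.

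By (10) and Fatou's lemma, almost surely some sublevel set contains the first anchor of infinitely many rounds. Since $S_k\to\infty$, the temperature lies in $[1/2,1]$ during the first unit of clock time of each late round. Fix a sublevel set and a ball. Lemma 4, applied to a straight segment, shows that a late round starting in this set enters the ball with probability bounded away from zero. Apply the conditional Borel–Cantelli lemma, over integer levels and a countable base of balls. ∎

On a test problem, both algorithms take the form

$$x_{t+1}=x_t-\eta_tf'(x_t)+\nu_t.\tag{11}$$

The $\nu_t$ are independent and symmetric, with variance $w_t$ and $\mathbb Ee^{\lambda\nu_t}\le e^{\lambda^2w_t/2}$. We may regard every step as an epoch.

**Proof of Lemma 5.** Put $a_t=\mathbb Ex_t^2$. Since $xf'(x)\le Lx^2$,

$$w_i\le a_{i+1}-a_i+2L\eta_ia_i.\tag{12}$$

Choose $s\in[4t,5t]$ with $a_s\le Ct^{-r}$, and sum over $t\le i<s$. This gives (6). As $(w_t)$ is nonincreasing, it follows that

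$$w_t\le Ct^{-r}\bar\eta_{\lfloor t/4\rfloor}.\tag{13}$$

For SGLD we have $w_t\ge\eta_t^2/b$. Hence $\alpha_t=t^r\bar\eta_t$ satisfies $\alpha_{4t}\le C(1+\sqrt{\alpha_t})$. It is therefore bounded along powers of $4$, and everywhere by monotonicity of $\bar\eta$. So $\bar\eta_t\le Ct^{-\chi r}$ for both algorithms.

This bounds the residual variance. For hot $t$, combine $\bar\eta_t\le t^\varepsilon w_t$ with (13), and absorb constants into $t^\varepsilon$ to obtain (7). ∎

**Windows.** Fix $\ell\ge1$, and take $t_0$ so large that $\eta_t\le1/(2L)$ from then on. The maps $x\mapsto x-\eta_tf'(x)$ are then increasing. Cut $[t_0,\infty)$ into consecutive windows $J_1,J_2,\dots$, ending each as soon as its clock time reaches $\ell$. Such a window is *full*. If $\sum\eta_t<\infty$, the last window is infinite. We use three facts.

- By Lemma 5, the residual variance of $J_j$ is at most $C(t_0+j)^{-\varepsilon}$.
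- Over an interval of total variance $v$, some partial sum of the $\nu_t$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2v)}$.
- Over two consecutive windows, Gronwall bounds the distance between (11) and its noiseless trajectory by $C$ times the largest absolute partial sum.

**Proof of Theorem 1(b), (c) and Remark 1.** We may assume $r<1$. In (b), choose $\varepsilon$ so that $1-r-(1+\chi)r'\le-\varepsilon$. Then $W_k\le t_k^{-\varepsilon}$ by (7), so all hot indices after $t$ contribute variance $O(t^{-\varepsilon})$. In (c), the first inequality in (7) excludes large hot indices. For Remark 1, sum (12) over a window.

In each case $J_j$ has total variance $O(j^{-\varepsilon})$. By Borel–Cantelli, the partial sums within windows are almost surely uniformly bounded. The noiseless dynamics contracts by a factor at most $e^{-\ell}$ over each full window. Hence $(x_t)$ is almost surely bounded. ∎

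### B. Proofs for convergence to the global minimum

**Proof of Lemma 6.**

*Paths.* Given $U$, choose a curve from $U$ to $Z\setminus U$ on which $f<v(U)+\delta/8$. Gradient flow carries every point to a stationary point. By connectedness, the curve contains arbitrarily close points $x',x''$ that flow to some $p\in U$ and some $q\notin U$, respectively.

Follow the flow line of $x'$ backward from near $p$. This has action at most $f(x')-f(p)$. Then follow the flow line of $x''$ to near $q$, which has zero action. Close the three gaps with short segments at unit speed. This gives a path from $p$ to $q$ with action at most $v(U)-f(p)+\delta/4$.

By waiting at $q$, give these finitely many paths a common duration $\ell-1$. Choose the balls so small that $|f-f(z)|\le\delta/8$ on $B_z$, and that a unit-time segment to the center has action at most $\delta/4$. Lemma 4 gives item 4.

*Items 1 and 2.* Take $\lambda=(1-\delta/(8M))\beta$ in (5). Outside the balls, $\omega\|g\|^2\ge c$, by compactness and Assumption 2. Thus an epoch multiplies $e^{\lambda F}$ in conditional mean by at most $e^{Ch}$. If it starts outside the balls, the factor is at most $e^{-c\beta h}$.

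Between successive visits, only the first $\ell+h$ units of clock time can involve epochs starting in a ball. Optional stopping therefore bounds the probability in item 2 by

$$e^{C(\ell+1)}e^{-\lambda(v-f(p)-\delta/8)}.$$

Since $F\ge0$, the probabilities in item 1 are at most

$$\exp\big(\beta^{5/2}+C(\ell+1)-c\beta(\beta^2-\ell-2)\big).$$

Both bounds suffice for large $\beta$.

*Item 3.* Suppose $Y_{i+1}=q$, and all anchors between the two visits, including the endpoints, have $f<H(p,q)-\delta/4$. The polygon through $p$, these anchors and $q$ must reach height $H(p,q)$. It cannot do so on its first or last segment. So some epoch starting in $\{f\le M\}$ moves a distance at least $c(\delta)$.

This has probability at most $Ce^{-c/h}$ per epoch. By item 1 and a union bound, the total probability is at most $2e^{-\beta^2}$. Combine this with item 2. ∎

**Proof of Lemma 7.** Truncate $\iota$ at a finite value, which we remove at the end by monotone convergence. Put $n_z=N_ze^{\beta f(z)}$. For $z\in Z^\star$ we have $n_z\le1$.

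Let $U\subset Z\setminus Z^\star$ be nonempty. The number of exits from $U$ exceeds the number of entries by at most $\mathbf 1\{Y_0\notin Z^\star\}$. Taking expectations and using items 3 and 4 of Lemma 6,

$$e^{-\beta(v(U)+\delta)}\min_{p\in U}n_p\le\mathbf 1\{Y_0\notin Z^\star\}+|Z|^2e^{-\beta(v(U)-\delta)}\max_{p\notin U}n_p.$$

Order $Z\setminus Z^\star$ as $z_1,\dots,z_J$ by decreasing $n_z$. Take $U_j=\{z_1,\dots,z_j\}$ and set $n_{z_{J+1}}=1$. Then

$$n_{z_j}\le e^{\beta(v(U_j)+\delta)}\mathbf 1\{Y_0\notin Z^\star\}+|Z|^2e^{2\beta\delta}\max\{1,n_{z_{j+1}}\}.$$

For $i\ge j$, the set $U_i$ contains $z_j$ and no global minimizer, so $v(U_i)\le H(z_j)$. Iterating at most $|Z|-1$ times proves both claims for large $\beta$. ∎

**Proof of Lemma 8.** Write $S=S_k$, which is a constant times a positive power of $T_k$. Put

$$\beta_-=\frac{\log S}{2M},\qquad\beta_+=A\log S,$$

where $A\ge1$ is fixed so that $S^{A\Delta/4}\ge T_{k+1}^2$ for large $k$. Fix $\varepsilon\in(0,1/4)$. Choose $\delta<\min\{1,\Delta/2\}$ with $A(K+1)\delta\le\varepsilon/2$. For large $k$, we have $h\le\beta_+^{-6}$.

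*Step 1: one excursion.* Start at a visit whose inverse temperature is $\beta\in[\beta_-,\beta_+]$. Continue the round indefinitely, capping its inverse temperature at $\beta+2$. This leaves the next $S$ units of clock time unchanged. Define $\theta$ and $U$ by

$$\beta\theta=(1-2\varepsilon)(1+1/D)\log S,\qquad U=\{z:H(z)\ge\theta\}.$$

For $z\notin U\cup Z^\star$, the definition of difficulty gives $H(z)-f(z)\le\frac D{1+D}\theta$. By Lemma 7, the expected number of visits before reaching $U\cup Z^\star$ is at most $CS^{1-3\varepsilon/2}$, from any start. Applying Markov's inequality on successive blocks, this number exceeds $S^{1-\varepsilon}$ with probability at most $2e^{-cS^{\varepsilon/2}}$. By item 1 of Lemma 6, that many visits take clock time at most $S/2$, except with probability smaller than any power of $S$.

If $p\notin U$ and $q\in U$, then $H(p,q)\ge\theta$, because $H(q)\le\max\{H(p,q),H(p)\}$. Starting from $Z^\star$, the probability of reaching $U$ before returning is therefore at most

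$$\sum_{p\notin U,\ q\in U}N_p\,e^{-\beta(\theta-f(p)-\delta)}\le|Z|^2e^{-\beta(\theta-(K+1)\delta)}.$$

So an excursion from $Z^\star$ lasts longer than $S$ with probability at most $CS^{-1-1/D+O(\varepsilon)}$.

*Step 2: all excursions.* Begin recording visits when $\beta_s$ first reaches $\beta_-$. By (10), we then have $F\le\beta_-^{3/2}$, except with probability smaller than any power of $S$. At this temperature $\theta>M$, so $U$ is empty. Hence a visit to $Z^\star$ occurs within clock time $S$, with an exception of the same kind.

At most $S\beta_++1$ excursions start while $\beta_s\le\beta_+$. With probability $1-S^{-1/D+O(\varepsilon)}$, all of them last at most $S$. On this event, a visit to $Z^\star$ occurs with $\beta_s\in[\beta_+,\beta_++1]$. This is within the first $CT_k^{1-r}\log T_k$ epochs.

*Step 3: the rest of the round.* From the first such visit, apply item 2 of Lemma 6 with $\beta=\beta_+$ and $v=\Delta/2$. As long as $f<\Delta/2$, all labels lie in $Z^\star$. Each interval between visits reaches level $\Delta/2$ with probability at most $e^{-\beta_+\Delta/4}\le T_{k+1}^{-2}$. There are at most $T_{k+1}$ such intervals. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

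**Proof of Theorem 2(a).** By (3), we have $1-r-\kappa>r\gamma D$. So Theorem 1(a) applies, and the failure probability in Lemma 8 is $O(T_{k+1}^{-r})$. Nondegeneracy of the global minimizers, compactness and Assumption 2 give

$$f\le C\|\nabla f\|^2+C\,\mathbf 1\{f\ge\Delta/2\}.$$

The first term was summed in the proof of Theorem 1(a). For $T\in[T_k,T_{k+1}]$, the expected sum of the second over $T_k\le s<T$ is at most

$$C\big(T_k^{1-r}\log T_k+T\,T_{k+1}^{-r}\big)\le CT^{1-r}\log T.$$

Sum over rounds, and use (9) for the inner iterates. ∎

**Proof of Lemma 9.** Put $H_0=f(y)-f(z)$. Choose $y'\in(y,z)$ with $f(y')-f(z)=(1-\varepsilon)H_0$. Below we choose $\ell$ large, then $\tau_0$ small, then $t_0$ large, all independently of $T$.

Because $f'(x)-x$ is bounded, $x_t$ stays within a deterministic constant $C_0$ of the process $\hat x_{t+1}=(1-\eta_t)\hat x_t+\nu_t$ with $\hat x_0=0$. That process is symmetric, so

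$$\Pr(x_t\ge-C_0)\ge\tfrac12\quad\text{for all }t.\tag{14}$$

*Step 1: classifying windows.* Truncate the windows at $T$. Put $J_0=\emptyset$, $\Pi_j=J_{j-1}\cup J_j$ and $v_j=\sum_{t\in\Pi_j}\rho_t^2$. Call the pair $\Pi_j$:

- *cold* if it contains no hot index;
- *regular* if it is not cold, both windows are full, and each of $\eta_t$ and $\rho_t^2$ varies on it by a factor at most $\sqrt{1+\varepsilon}$;
- *irregular* otherwise.

There are $O(\log T)$ irregular pairs. Indeed, all but a bounded number of them precede both the last hot index and the last full window. There $\rho_t^2\ge T^{-2}$ and $\eta_t\ge T^{-1}$, so these monotone sequences can drop by a fixed factor only $O(\log T)$ times.

For a regular pair, let $\tau_j$ now denote its largest temperature. If $t$ is one of its hot indices, then $\tau_j\ge t^{-\varepsilon}/2$. By (7), its stepsizes are at most $2t^{-r'}\le\tau_j^6$.

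A regular pair inside $[t_k,4t_k)$ has variance at least $ct_k^{-\varepsilon}$, and at most four pairs cross the ends of this interval. By (6), the number of regular pairs is at most $T^{2\varepsilon}W^*(T)$ for large $T$.

*Step 2: leaving the trap.* Let $\mathcal A_i$ be the event that the iterate at the end of $J_i$ is at least $z$, with $\mathcal A_0=\{x_{t_0}\ge z\}$. Condition on the past at a time when $\mathcal A_i$ occurs. We claim that the first later entry into $(-\infty,y']$ happens during $J_j$ with probability at most $e_j+2e^{-c(t_0+j)^\varepsilon}$, where

$$e_j=\begin{cases}0&\text{if }\Pi_j\text{ is cold},\\ 2e^{-c/v_j}&\text{if it is irregular},\\ Ce^{-(1-\varepsilon)^3H_0/\tau_j}&\text{if it is regular}.\end{cases}$$

If $j=i+1$, start the noiseless trajectory at the beginning of $J_j$. It stays at or above $z$. If $j>i+1$, start it at the beginning of $J_{j-1}$, where the iterate exceeds $y'$. It then exceeds $y'+c$ throughout $J_j$, since $-f'(x)\ge c(z-x)$ on $[y',z]$.

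In either case, leaving requires a noise partial sum of constant size. The facts listed for windows prove the claim for cold and irregular pairs.

For a regular pair we may assume $\tau_j\le1$, by enlarging $C$. Let $V=f-f(z)$ on $[y',z]$. Extend it to a $C^1$ function that is zero to the right and affine to the left. Then $V'$ is bounded and $L$-Lipschitz. On $[y',\infty)$ we have $V'f'=(V')^2\ge\mu V$ for some $\mu>0$.

The Taylor expansion proving (5) gives, for $x_t\ge y'$ and $0<\lambda\le(1-\varepsilon)/\tau_j$,

$$\mathbb E\big[e^{\lambda V(x_{t+1})}\mid x_t\big]\le\exp\big(\lambda(1-\varepsilon\mu\eta_t)V(x_t)+C\eta_t\big).$$

For $x_t>z$, this uses $V(x_{t+1})\le L\nu_t^2/2$.

Take $\lambda=(1-\varepsilon)/\tau_j$, and choose $\ell$ so that $e^{-\varepsilon\mu\ell}\le\varepsilon$. Iterate the inequality backward through $J_{j-1}$, with the successively smaller exponents it produces. On the event of no earlier exit, the expectation of $e^{\lambda V}$ at the start of $J_j$ is at most $Ce^{\varepsilon\lambda V(y')}$. This also holds when $j=i+1$, since then $V=0$ at that time.

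Optional stopping in $J_j$ now bounds the exit probability by $Ce^{-(1-\varepsilon)\lambda V(y')}$, which proves the claim.

*Step 3: entering the trap.* For any pair, shift $\xi_t$ by $K_0\rho_t/v_j$ for $t\in\Pi_j$. Each step map has derivative at least $e^{-2L\eta_t}$, so the endpoint increases by at least $cK_0$. The relative entropy is $K_0^2/(2v_j)$. Choosing $cK_0\ge z+C_0$, we get from (8) and (14)

$$\Pr(\mathcal A_j)\ge\tfrac14e^{-C/v_j}.\tag{15}$$

For large $\ell$, there is a path of duration at most $\ell$ from $-C_0$, through $0$ and $y$, to a point slightly right of $z$, with action at most $(1+\varepsilon)f(y)$. It is built from flow lines as in Lemma 6. Waiting at $0$ extends it to the clock time of any regular pair.

Suppose $\Pi_j$ is regular and $\tau_j\le\tau_0$. By Lemma 4 and monotonicity of the step maps, from any point at least $-C_0$ at the start of $\Pi_j$, the event $\mathcal A_j$ has probability at least

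$$c\,e^{-(1+\varepsilon)^3f(y)/\tau_j}\ge c'e_j^{\,p},\qquad p=\Big(1+\frac1D\Big)\frac{(1+\varepsilon)^3}{(1-\varepsilon)^3}.\tag{16}$$

*Step 4: the last chance to leave.* Choose $t_0$ so that $\sum_j2e^{-c(t_0+j)^\varepsilon}\le1/4$. Let $i\ge0$ be least with $\sum_{j>i}e_j\le1/4$, and put $\pi=\Pr(\bigcup_{j\ge i}\mathcal A_j)$. Applying Step 2 at the first of these events gives $\Pr(x_T>y)\ge\pi/2$.

If $i=0$, then $\pi\ge\Pr(\mathcal A_0)>0$, independently of $T$. Otherwise $\sum_{j\ge i}e_j>1/4$, and there are three cases.

- The irregular pairs contribute at least $1/8$. Then one of them has $e_j\ge c/\log T$, and (15) gives $\pi\ge(\log T)^{-C}$.
- Some regular pair with $j\ge i$ has $\tau_j>\tau_0$. Then (15) gives $\pi\ge c$.
- There is a set $\mathcal J$ of regular indices $j\ge i$, of equal parity and with $\tau_j\le\tau_0$, such that $\sum_{\mathcal J}e_j\ge1/16$.

In the third case the pairs are disjoint. Decompose according to the first $j\in\mathcal J$ for which $\mathcal A_j$ occurs. By (14) and (16),

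$$\pi\ge\big(\tfrac12-\pi\big)\sum_{j\in\mathcal J}c'e_j^{\,p}.$$

So either $\pi\ge1/4$ or, by Jensen's inequality, $\pi\ge c|\mathcal J|^{1-p}$. Finally, $|\mathcal J|\le T^{2\varepsilon}W^*(T)$, $W^*(T)\le T$, and $p-1=1/D+O(\varepsilon)$. The lemma follows in every case. ∎

**Proof of Theorem 2(b).** Suppose $R(T)=O(T^{-r})$, where we may take $0<r<1$. Since $f(x)\ge cx^2$, Lemma 5 applies. Summing Lemma 9 over $[T/2,T)$ gives

$$CT^{1-r}\ge cT^{1-C_D\varepsilon}W^*(T)^{-1/D}.$$

Hence $W^*(T)\ge T^{r'D'}$ for all large $T$, where $D'=D-O(\varepsilon)$ is positive for small $\varepsilon$.

Call $k$ a *record* if $W_k$ exceeds $1$ and all its predecessors. There are infinitely many records. Let $k<k'$ be consecutive large records, so that $W^*(t_{k'})=W_k$. Put

$$u=r'\log t_k,\qquad a=\log(1/\bar\eta_{t_k}),\qquad \Lambda=\frac{1-r}{r'},$$

and define $u',a'$ in the same way from $k'$. The bound on $W^*$ and the two inequalities in (7) give

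$$a+D'u'\le\Lambda u,\qquad a'\ge a+u',\qquad a\ge(1+\chi)u.$$

Set $\alpha=u/a$ and $\alpha'=u'/a'$. The second inequality gives $u'/a\ge\alpha'/(1-\alpha')$. Dividing the first by $a$,

$$1+D'\frac{\alpha'}{1-\alpha'}\le\Lambda\alpha,\qquad \alpha\le\frac1{1+\chi}.$$

These inequalities keep $\alpha$ away from $0$ and $1$ along the records. Its upper limit $\alpha^*$ therefore satisfies

$$\Lambda\ge\frac1{\alpha^*}+\frac{D'}{1-\alpha^*}=\frac{\gamma}{\gamma-1}+\gamma D',\qquad\text{where }\gamma=\frac1{1-\alpha^*}.$$

For SGLD, $\alpha^*\le1/2$, so $\gamma\le2$. Minimize over the permitted $\gamma$ and let $\varepsilon\to0$. By (3), $1/r\ge1/r^\star$. ∎
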